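# Explicit Sparse Zero–One Measurement Matrices Attain the Optimal Error Exponent of Noiseless Compressed Sensing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Li, Mahdavifar and Kang showed that a matrix derived from the polar transform recovers a length-$M$ signal with a fraction $p$ of nonzero entries from $(p+o(1))M$ measurements. Their error probability is $O(2^{-M^\beta})$ for $\beta<1/2$, and their decoder is an exhaustive search. In this paper, we lower the error probability to $2^{-M(D(\rho\|p)-\varepsilon)}$ at every measurement rate $\rho>p$, and we show that no linear scheme has an exponent above $D(\rho\|p)$. Our matrix is deterministic, has entries in $\{0,1\}$, and has a bounded number of ones in each row and column. With $K+\varepsilon M$ rows, any $K$ of its columns are linearly independent over the reals, and it recovers random amplitudes on *every* support of size $K$. The decoder tolerates measurement noise, spends $O(M)$ arithmetic operations per bit of accuracy, and reaches the exact signal in $O(M^2)$ operations. The results also hold for discrete-continuous mixtures with finitely many atoms.

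## I. Introduction

When samples are costly, their number should depend on how much a signal contains and not on its length. Compressed sensing (CS) achieves this for sparse signals. A vector $\mathbf e\in\mathbb R^M$ is $K$-sparse if it has at most $K$ nonzero entries. It is observed through a $P\times M$ matrix as

$$\mathbf y=\mathbf F\mathbf e. \tag{1}$$

Besides $P$, one cares about how simple $\mathbf F$ is, how often recovery fails, and how long it takes. The simplest measurement is a plain sum of a few entries, which corresponds to a sparse zero–one matrix.

The spark of $\mathbf F$ is the size of its smallest dependent set of columns, and it never exceeds $P+1$. Recovering all $K$-sparse vectors requires spark above $2K$, and hence $2K$ measurements. Random signals need only half as many. If each entry is independently continuous with probability $p$ and zero otherwise, the least measurement rate is $p$ [2].

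Li, Mahdavifar and Kang [1, Theorem 2] reach this rate with a deterministic matrix obtained by analog polarization. Their error probability is $O(2^{-M^\beta})$ for any $\beta<1/2$. Their decoder examines exponentially many submatrices, and they leave efficient decoding open.

In this paper, we give a different deterministic construction. For fixed $\varepsilon>0$, it has the following properties (Theorems 2 and 3).

- It is a zero–one matrix with at most $K+\varepsilon M$ rows, $O(1)$ ones per row and column, and spark above $K$.
- It recovers random amplitudes on every support of size $K$, not only on typical supports.
- At measurement rate $\rho>p$, its error probability is at most $2^{-M(D(\rho\|p)-\varepsilon)}$, where $D$ is the binary divergence. The exponent $D(\rho\|p)$ is optimal among all real matrices and all decoders.
- Its decoder is stable under noise, gains one bit of accuracy per $O(M)$ operations, and is exact after $O(M^2)$ operations.

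The argument and the paper are arranged as follows. Section II sets up the model, and Section III bounds the error probability of every linear scheme from below. Section IV builds a sparse matrix with very unequal entries, together with its decoder. Expander codes come close to the Singleton bound only when errors occur in whole groups of coordinates. We therefore apply a Vandermonde transform with geometrically shrinking rows to short blocks of the signal, which turns a sparse vector into a nearly group-sparse one. Section V converts the result into a zero–one matrix at the cost of a small fraction of extra rows, and states the main theorems. Section VI concludes.

We now review related work. Generic real matrices with exhaustive search attain the exponent $D(\rho\|p)$, as is implicit in [2]. Polarization of the information dimension is proved in [3]. The closest successor of [1] is by Yuan et al. [4]. They reach the optimal rate for mixture sources with partial Hadamard matrices and a successive cancellation decoder that makes $O(M\log M)$ updates of conditional distributions. Their error bound is inverse polynomial in $M$. Random spatially coupled matrices reach the optimal rate in mean square error under message passing [5]. Verification decoders [6], [7] are fast and use sparse random graphs.

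Concerning spark, Ferber, Sah, Sawhney and Zhu [8] prove that in a dense *random* sign matrix with $M=O(P)$, any $(1-\varepsilon)P$ columns are independent with high probability. Explicit full-spark integer matrices are given in [9], with entries that grow with $M$. The guarantees for explicit zero–one matrices from finite geometries [10] or expanders [11] lose at least a constant factor against the bound $P+1$. We know of no earlier explicit zero–one matrices that approach this bound at every rate, or that attain the optimal exponent at every rate.

Several of our ingredients are borrowed. The outer layer follows the distance amplification of Alon, Edmonds and Luby [12]; see also [13]. Nested inner codes go back to Blokh and Zyablov [14]. Confirming a support by one additional measurement appears in [15], and our test uses Prony's annihilating polynomial. Widely separated scales are exploited in [16]. The projection step follows model-based CS [17]. The conversion to zeros and ones rests on the eigenvalue structure of Bruck's nets [18].

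Our results are asymptotic in $M$. The constants depend on $\varepsilon$ and are very large, so we claim no advantage over polar matrices at practical lengths.

## II. Signal Model and the Dual Analog Code

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and logarithms are to base 2. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. We write $\mathbf F_S$ for the columns of $\mathbf F$ indexed by $S$, and $\mathbb R^S$ for the vectors supported on $S$. Fix a number $\kappa\ge1$ and a finite set $\mathcal A\subset\mathbb R$ containing $0$.

*Definition 1* (Admissible signal): A random vector $\mathbf e\in\mathbb R^M$ is *$K$-admissible* if there is a fixed set $S$, with $|S|\le K$, such that:

- the entries outside $S$ are fixed elements of $\mathcal A$;
- the entries in $S$ are independent, have densities bounded by $\kappa$, and satisfy $\mathbb E|e_j|\le\kappa$.

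The decoder knows $\mathcal A$ and $\kappa$, but neither $S$ nor the densities.

*Definition 2* (Mixture source): A *mixture source of weight* $p\in(0,1)$ has i.i.d. entries. With probability $p$, an entry is drawn from a density bounded by $\kappa$ whose absolute mean is at most $\kappa$. Otherwise it is drawn from a distribution on $\mathcal A$. The set of entries of the first kind is denoted by $S$.

Conditioned on $S$ and on the entries outside $S$, a mixture source is $|S|$-admissible. The case of $\mathcal A=\{0\}$ and a Gaussian density is the noise of the sparse additive noisy channel $SANC(p)$ of [1]. The sources of [4] are also covered, since finite Fisher information implies a bounded density.

The error probability is $P_e=\Pr\{\hat{\mathbf e}\ne\mathbf e\}$. As in [1], a measurement matrix defines the analog code $\ker\mathbf F$, whose dimension rate is at least $1-P/M$. A receiver applies $\mathbf F$ to the channel output, obtains $\mathbf{Fe}$, and subtracts $\hat{\mathbf e}$. Every bound on $P_e$ below is therefore also a bound for transmission across $SANC(p)$.

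## III. Information-Theoretic Limit on the Error Probability

Let $D(\rho\|p)=\rho\log\frac{\rho}{p}+(1-\rho)\log\frac{1-\rho}{1-p}$. The following standard argument sets our target.

*Theorem 1*. For a mixture source of weight $p$, any real matrix $\mathbf F$ and any Borel decoder,

$$P_e\ge\Pr\{\text{the columns of }\mathbf F_S\text{ are dependent}\}. \tag{2}$$

In particular, if $P\le\rho M$ with $p<\rho<1$, then $P_e\ge2^{-MD(\rho\|p)-O(\log M)}$.

Proof. In Appendix I.

*Remark 1*: No choice of columns of the polar transform gives a positive exponent. A column whose index has binary weight $i$ has $2^i$ nonzero entries. Hence all but $o(M)$ columns have at most $M^{1/2+o(1)}$ nonzero entries, as noted for binary codes in [19]. A code of positive rate must use one of these columns, and (2) then gives $P_e\ge p^{M^{1/2+o(1)}}$.

*Remark 2*: In [1], independence over $\mathbb R$ is deduced from independence modulo 2. That route cannot give our spark bound. If any $\alpha M$ columns are independent modulo 2, the Hamming bound forces $P\ge(h_2(\alpha/2)-o(1))M$. The binary entropy $h_2(\alpha/2)$ exceeds $\alpha$ for $0<\alpha<1$.

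## IV. Graded Concatenation

### A. Expanders and Parameters

We use two published tools.

*Fact 1* (Gabber and Galil; see [20, Theorem 8.2]). For every square $n$, there is an explicit 8-regular multigraph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$.

*Fact 2* ([21]–[23]). For every integer $s\ge1$ there are $\gamma\in(0,1)$ and $c_0$ with the following property. For all large $N$, one can construct in polynomial time a zero–one matrix $\mathbf X$ with $N$ columns, at most $N/s$ rows, and at most $c_0$ ones per row and column. For any $\eta\in(0,1/2)$, any $\gamma N$-sparse $\mathbf v$ and any $\boldsymbol\xi$, an algorithm maps $\mathbf{Xv}+\boldsymbol\xi$ in $O(N\log(1/\eta))$ operations to a vector $\hat{\mathbf v}$ with

$$\|\hat{\mathbf v}-\mathbf v\|\le\eta\|\mathbf v\|+c_0\|\boldsymbol\xi\|. \tag{3}$$

Fact 2 combines two results. First, [21] constructs bipartite graphs with $N$ left vertices, constant left degree $d$ and at most $N/(2s)$ right vertices, in which any $j\le3\gamma N$ left vertices have more than $\frac{11}{12}dj$ neighbors. Splitting right vertices into pieces of degree at most $2sd$ preserves the expansion and adds at most $N/(2s)$ vertices. Second, on such a graph the median-and-threshold iteration of [22] converges geometrically, up to a constant multiple of $\|\boldsymbol\xi\|$, at a cost of $O(N)$ per step [23, Chapter 13].

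Fix $\varepsilon\in(0,1)$. We choose parameters in the following order.

1. Let $s\ge22/\varepsilon$ be a power of two, and take $\gamma$ from Fact 2.
2. Choose $r$ so large that $u=8^r\ge s$ and that $\lambda=(5\sqrt2/8)^r$ satisfies $\lambda^2s^2\le\gamma/2$. Put $t=su$.
3. If $\mathcal A=\{0\}$, put $L=1$. Otherwise, let $\Delta$ be the least distance between two points of $\mathcal A$, and take an integer $L\ge1+2t^t\operatorname{diam}(\mathcal A)/\Delta$.
4. Choose a small $\theta\in(0,1)$, and then a much smaller $\tau\in(0,1/2)$ with $1/\tau$ an integer. Appendices III and IV say how small.

The letter $c$ denotes positive constants that may change from line to line. They may depend on $\varepsilon$, $\kappa$ and $\mathcal A$, but not on $\theta$, $\tau$, $M$ or $K$. Constants in operation counts may also depend on $\theta$ and $\tau$.

Let $M$ be large and $K\le M$. Let $n$ be the least power of four with $nu\ge M$, and put

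$$N=nu<4M,\qquad m=\frac ns,\qquad g=\Big\lfloor\frac{\gamma n}{4t}\Big\rfloor .$$

For large $M$ the number $m$ is an integer, and $\gamma m/(8u)\le g\le m/s$. We pad the signal with zeros to length $N=mt$.

### B. The Outer Matrix

Take the bipartite multigraph whose biadjacency matrix is the $r$-th power of the adjacency matrix in Fact 1. It is $u$-regular with $n$ vertices on each side, and its second singular value is at most $\lambda u$. We index $\mathbb R^N$ by its edges, listing the $u$ edges at each left vertex consecutively. A run of $s$ left vertices forms a *block*, so there are $m$ blocks of length $t$.

Put $q=\lceil K/n\rceil+3u/s\le2u$. At each right vertex, number the incident edges $1,\dots,u$ and form the $q$ power sums

$$\sum_{x=1}^u x^iz_x,\qquad 0\le i<q.$$

The *outer matrix* $\mathbf T$ consists of these rows and the rows of $\mathbf X$. It has bounded nonnegative integer entries and a bounded number of nonzero entries per row and column. Its number of rows is

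$$\text{at most }\ nq+N/s\le K+5N/s\le K+20M/s. \tag{4}$$

*Proposition 1*. Let $\mathcal E$ be a known set of at most $K/u+2m$ left vertices. Suppose that $\mathbf z$ is supported on the edges at $\mathcal E$ and on at most $\gamma n/2$ other, unknown, edges. From $\mathbf{Tz}+\boldsymbol\xi$ one can compute, in $O(M)$ operations, a vector $\tilde{\mathbf z}$ with

$$\|\tilde{\mathbf z}-\mathbf z\|\le c\,(\tau\|\mathbf z\|+\|\boldsymbol\xi\|).$$

Proof. In Appendix II.

### C. The Graded Inner Matrix

Define $t\times t$ matrices by

$$V_{i,x}=L^xx^i,\qquad U_{i,x}=\tau^iV_{i,x},\qquad 0\le i<t,\quad 1\le x\le t. \tag{5}$$

Let $\bar{\mathbf U}$ be block diagonal with $m$ copies of $\mathbf U$. The measurements considered in this section are $\mathbf T\bar{\mathbf U}\mathbf e$.

The weights $\tau^i$ have the following effect. If a block of the signal has $k$ nonzero entries, then its image under $\mathbf U$ is concentrated on the first $k$ coordinates, wherever those entries lie. The block therefore occupies essentially $\lceil k/u\rceil$ left vertices.

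*Definition 3*: Sets $I_1,\dots,I_m\subseteq\{1,\dots,t\}$ are *feasible* if

$$\sum_b\lceil|I_b|/u\rceil\le K/u+2m.$$

Their *model* $\mathcal M$ is the set of $\mathbf z\in\mathbb R^N$ such that $\mathbf z_b\in\mathbf U\mathbb R^{I_b}$ for all but at most $g$ blocks $b$.

*Proposition 2*. Let $\tau$ be small enough, and let feasible sets be given. For every $\mathbf z\in\mathcal M$, every $\boldsymbol\xi$ and every integer $J\ge1$, one can compute from $\mathbf{Tz}+\boldsymbol\xi$, in $O(MJ)$ operations, a vector $\hat{\mathbf z}$ with

$$\|\hat{\mathbf z}-\mathbf z\|\le2^{-J}\|\mathbf z\|+c\|\boldsymbol\xi\|. \tag{6}$$

Proof. In Appendix III.

### D. Successive Decoding

It remains to find the sets $I_b$. A *pattern* is a pair $(I,\mathbf a')$ with $I\subsetneq\{1,\dots,t\}$ and $\mathbf a'\in\mathcal A^t$ vanishing on $I$. It proposes that a block is continuous on $I$ and equal to $\mathbf a'$ elsewhere. Write $\phi_I(x)=\prod_{x'\in I}(x-x')=\sum_i\phi_{I,i}x^i$, and define

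$$\psi_I(\mathbf v)=\sum_{x=1}^tL^x\phi_I(x)v_x=\sum_{i=0}^{|I|}\phi_{I,i}\,(\mathbf{Vv})_i . \tag{7}$$

This functional ignores the coordinates in $I$, and it uses only the first $|I|+1$ entries of $\mathbf{Vv}$. The decoder learns these entries one at a time. Once a block is explained, it makes no further demand on the outer matrix, which leaves room for the denser blocks.

Description of the successive decoder, with input $\mathbf y_0=\mathbf T\bar{\mathbf U}\mathbf e+\boldsymbol\xi$ and $J$:

---

Declare every block *open*, and set $\mathbf a=(\mathbf a_1,\dots,\mathbf a_m)=\mathbf 0$.

For $k=1,\dots,t$:

1. Set $I_b=\{1,\dots,k\}$ for every open block $b$.
2. If the sets $I_b$ are not feasible, output $\mathbf 0$ and halt. Otherwise, apply Proposition 2 to $\mathbf y_0-\mathbf T\bar{\mathbf U}\mathbf a$ to obtain $\hat{\mathbf z}$.
3. For each open block $b$ and each pattern $(I,\mathbf a')$ with $|I|=k-1$, compute
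$$\sum_{i<k}\phi_{I,i}\,\tau^{-i}\hat z_{b,i}-\psi_I(\mathbf a'). \tag{8}$$
If one of these numbers has absolute value at most $\theta$, *close* the block and set $(I_b,\mathbf a_b)$ to the first such pattern.

Perform step 2 once more, and output $\hat{\mathbf e}=\mathbf a+\bar{\mathbf U}^{-1}\hat{\mathbf z}$.

---

The number of stages and the number of patterns are constants, so the decoder uses $O(MJ)$ operations.

*Proposition 3*. For suitable $\theta$, $\tau$ and $C_1$, and all large $M$, every $K$-admissible signal has the following property with probability at least $1-2^{-M/\varepsilon-1}$. For all $J$ and $\boldsymbol\xi$ such that

$$\delta:=2^{-J}(M+\|\mathbf e\|)+\|\boldsymbol\xi\|\le M/C_1,$$

the output satisfies $\|\hat{\mathbf e}-\mathbf e\|\le C_1\delta$.

Proof. In Appendix IV.

## V. Deterministic Construction of the Zero–One Measurement Matrix

The entries of $\mathbf T\bar{\mathbf U}$ span many orders of magnitude. They can be simulated by zeros and ones as follows. Place the coordinates at the points of a finite plane, and measure the sums along lines in a few directions. Adding $k$ lines through a point counts that point $k$ times and every other point at most once. Thus, up to known line sums, $-k$ times a coordinate equals a plain sum of other coordinates.

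*Proposition 4*. Let $\mathbf W$ have $M$ columns, entries in $\{0,1,\dots,h\}$, and at most $w$ nonzero entries per row and column. Let $\ell\ge h$ be a prime. One can construct zero–one matrices $\mathbf B$, $\mathbf R$ and $\mathbf E$, in time polynomial in $\ell$ and the dimensions of $\mathbf W$, such that

$$\mathbf W=\mathbf{ER}-\mathbf B. \tag{9}$$

The matrix $\mathbf R$ has at most $hM/\ell+hw^2\ell$ rows. The stacked matrix $\binom{\mathbf B}{\mathbf R}$ has at most $hw\ell$ ones per row and column, and $\mathbf E$ has at most $w\ell$ ones per column.

Proof. In Appendix V.

*Construction*: Let $\mathbf W$ consist of the first $M$ columns of $\tau^{-t}\mathbf T\bar{\mathbf U}$. It is a nonnegative integer matrix, and its parameters $h$ and $w$ can be chosen independently of $M$ and $K$. Apply Proposition 4 with the least prime $\ell\ge sh$, and set $\mathbf F=\binom{\mathbf B}{\mathbf R}$.

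*Theorem 2*. For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\kappa,\mathcal A)$ such that, for all $M\ge C$ and $K\le M$, the matrix $\mathbf F\in\{0,1\}^{P\times M}$ is constructed deterministically in time polynomial in $M$ and has the following properties.

(a) $P\le K+\varepsilon M$, and each row and column has at most $C$ ones.

(b) $\|\mathbf{Fx}\|\ge\|\mathbf x\|/C$ for every $K$-sparse $\mathbf x$. In particular, $\operatorname{spark}(\mathbf F)>K$.

(c) Every $K$-admissible signal has the following property with probability at least $1-2^{-M/\varepsilon}$. For all $J\ge1$ and $\boldsymbol\xi$ with $\delta=2^{-J}(M+\|\mathbf e\|)+\|\boldsymbol\xi\|\le M/C$, a decoder given $\mathbf{Fe}+\boldsymbol\xi$ and $J$ returns, in at most $CMJ$ operations, a vector with $\|\hat{\mathbf e}-\mathbf e\|\le C\delta$.

(d) A decoder using at most $CM^2$ operations recovers every $K$-admissible signal exactly from $\mathbf{Fe}$, with probability at least $1-2^{-M/\varepsilon}$.

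Proof. In Appendix VI.

Since the support in Theorem 2 is arbitrary, the exponent for a mixture source is decided by the binomial tail alone.

*Theorem 3*. Consider a mixture source of weight $p$, and let $p<\rho<1$ and $\varepsilon>0$. For all large $M$, the construction gives a zero–one matrix with at most $\rho M$ rows and $O(1)$ ones per row and column, together with a decoder using $O(M^2)$ operations, such that

$$P_e\le2^{-M(D(\rho\|p)-\varepsilon)}.$$

Proof. Choose $\varepsilon'\in(0,\rho-p)$ such that $D(\rho-\varepsilon'\|p)\ge D(\rho\|p)-\varepsilon/2$ and $1/\varepsilon'\ge D(\rho\|p)$. Apply Theorem 2 with $\varepsilon'$ and $K=\lfloor(\rho-\varepsilon')M\rfloor$. By part (d) and the Chernoff bound,

$$P_e\le\Pr\{|S|>K\}+2^{-M/\varepsilon'}\le2^{-MD(\rho-\varepsilon'\|p)}+2^{-M/\varepsilon'}.$$

For large $M$ this is at most the claimed bound. ∎

By Theorem 1, the exponent cannot be improved. The next statement gives the direct comparison with [1, Theorem 2].

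*Corollary 1*. Across $SANC(p)$, there is a sequence of analog codes with dimension rate tending to $1-p$ and $P_e\le2^{-M/\log M}$. Their measurement matrices are zero–one with at most $\log M$ ones per column, and they are decoded in at most $M^2\log M$ operations.

Proof. For each large $i$, apply Theorem 3 with $\rho_i=p+1/i$ and $\varepsilon_i=D(\rho_i\|p)/2$. Choose an increasing sequence $M_i$ such that, for $M\ge M_i$, the theorem applies, its constants are at most $\log M$, and $\varepsilon_i\ge1/\log M$. Use the $i$-th family for $M_i\le M<M_{i+1}$, passing to a subcode if its rate exceeds $1-p$. ∎

*Remark 3*: For $SANC(p)$, the Chernoff bound gives $\|\mathbf e\|=O(M)$ except with probability $2^{-M/\varepsilon}$. By part (c), any inverse-polynomial accuracy is then reached in $O(M\log M)$ operations, with the same error exponent.

## VI. Concluding Remarks

Over the binary field, no parity-check matrix approaches the Singleton bound at a rate strictly between 0 and 1. Over the reals, we have shown that explicit sparse zero–one matrices approach it at every rate. They attain the optimal error exponent of noiseless CS with a fast and stable decoder.

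Three questions remain. We have not optimized the dependence of $C$ on $\varepsilon$, and a polynomial dependence would make the gap to the optimal rate shrink as a power of $M$. Our exact decoder is quadratic, although each bit of accuracy costs only linear time. Finally, we have replaced the polar matrix, as Remark 1 requires, so our results say nothing about decoding that matrix itself.

## APPENDIX I

### PROOF OF THEOREM 1

Condition on $S$ and on the entries outside $S$, and suppose that $\mathbf F_S\mathbf v=\mathbf 0$ for some $\mathbf v\ne\mathbf 0$. The values of $\mathbf e_S$ on which the decoder is correct form a Borel set. This set meets each line parallel to $\mathbf v$ at most once, since all points on such a line give the same measurements. By Fubini's theorem it has Lebesgue measure zero. As $\mathbf e_S$ has a density, the decoder fails almost surely. This proves (2).

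If $P\le\rho M$, any $k=\lfloor\rho M\rfloor+1$ columns are dependent. Hence

$$P_e\ge\binom Mkp^k(1-p)^{M-k}\ge\frac{2^{-MD(k/M\|p)}}{M+1}=2^{-MD(\rho\|p)-O(\log M)}.\qquad∎$$

## APPENDIX II

### PROOF OF PROPOSITION 1

Let $f(v)$ be the number of edges from $\mathcal E$ to the right vertex $v$. Its average is

$$\bar f=u|\mathcal E|/n\le K/n+2u/s\le q-u/s.$$

The singular value bound gives $\sum_v(f(v)-\bar f)^2\le\lambda^2u^2n$. Call $v$ *overloaded* if $f(v)>q$. Each overloaded vertex contributes at least $(u/s)^2$ to the sum, so there are at most $\lambda^2s^2n\le\gamma n/2$ of them.

Suppose that $v$ is not overloaded. If the edges at $v$ that do not come from $\mathcal E$ carry zero, then the first $f(v)$ power sums determine the remaining values through an invertible Vandermonde system. Let $\boldsymbol\Phi$ be the linear map that solves these systems at all such $v$ and puts zero on every other edge. Only finitely many different systems occur. So $\boldsymbol\Phi$ has norm at most $c$ and can be applied in $O(M)$ operations.

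Put $\mathbf v=\mathbf z-\boldsymbol\Phi\mathbf{Tz}$. This vector vanishes on the edges at a right vertex unless that vertex is overloaded or meets one of the $\gamma n/2$ unknown edges. Hence $\mathbf v$ is $\gamma N$-sparse, and $\|\mathbf v\|\le c\|\mathbf z\|$.

Compute $\mathbf z'=\boldsymbol\Phi(\mathbf{Tz}+\boldsymbol\xi)$, and subtract $\mathbf{Xz}'$ from the measurements that belong to $\mathbf X$. The result is $\mathbf{Xv}+\boldsymbol\xi'$ with $\|\boldsymbol\xi'\|\le c\|\boldsymbol\xi\|$. Apply Fact 2 with $\eta=\tau$, and output $\tilde{\mathbf z}=\mathbf z'+\hat{\mathbf v}$. Since

$$\tilde{\mathbf z}-\mathbf z=\boldsymbol\Phi\boldsymbol\xi+(\hat{\mathbf v}-\mathbf v),$$

the claim follows from (3). ∎

## APPENDIX III

### PROOF OF PROPOSITION 2

*Lemma 1*. Let $I\subseteq\{1,\dots,t\}$ have size $k$.

(i) If $\mathbf z\in\mathbf U\mathbb R^I$, then $\sum_{i\ge k}|z_i|\le c\tau\|\mathbf z\|$.

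(ii) For every $\mathbf v\in\mathbb R^t$ there is $\mathbf v'\in\mathbb R^I$ with $\|\mathbf U(\mathbf v-\mathbf v')\|\le c\tau^k\|\mathbf v\|$.

Proof. Both claims are immediate for $k=0$. For $k\ge1$, the first $k$ rows of $\mathbf V$, restricted to $I$, form a Vandermonde matrix with rescaled columns. Its inverse has norm at most $c$.

For (i), write $\mathbf z=\mathbf{Uv}$ with $\mathbf v\in\mathbb R^I$. Then

$$\|\mathbf v\|\le c\sum_{i<k}|(\mathbf{Vv})_i|\le c\tau^{1-k}\|\mathbf z\|,\qquad \sum_{i\ge k}|z_i|\le c\tau^k\|\mathbf v\|,$$

and the claim follows. For (ii), choose $\mathbf v'\in\mathbb R^I$ so that $\mathbf{Vv}'$ and $\mathbf{Vv}$ agree in their first $k$ entries. Then $\|\mathbf v'\|\le c\|\mathbf v\|$, and only the rows $i\ge k$ of $\mathbf U$ contribute to $\mathbf U(\mathbf v-\mathbf v')$. ∎

Let $\mathcal E$ consist of the first $\lceil|I_b|/u\rceil$ left vertices of each block $b$. By feasibility, $|\mathcal E|\le K/u+2m$.

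Define a map $\Pi$ as follows. It leaves unchanged the $g$ blocks that are farthest, in Euclidean distance, from their subspaces $\mathbf U\mathbb R^{I_b}$. It projects every other block orthogonally onto its subspace. With linear-time selection, this costs $O(M)$ operations. The result is a nearest point of $\mathcal M$ in the norm $\sum_b\|\mathbf v_b\|_2$, and this norm lies between $\|\mathbf v\|/\sqrt t$ and $\|\mathbf v\|$. By the triangle inequality,

$$\|\Pi(\mathbf v)-\mathbf z\|\le2\sqrt t\,\|\mathbf v-\mathbf z\|\qquad\text{for all }\mathbf z\in\mathcal M. \tag{10}$$

Start with $\mathbf z^{(0)}=\mathbf 0$. Given $\mathbf z^{(j)}\in\mathcal M$, put $\mathbf r=\mathbf z-\mathbf z^{(j)}$. Subtracting $\mathbf{Tz}^{(j)}$ from the input gives $\mathbf{Tr}+\boldsymbol\xi$. Let $\tilde{\mathbf r}$ be the output of the algorithm of Proposition 1 on this vector, and set $\mathbf z^{(j+1)}=\Pi(\mathbf z^{(j)}+\tilde{\mathbf r})$.

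Outside a set of at most $2g$ blocks, $\mathbf r_b\in\mathbf U\mathbb R^{I_b}$. Let $\mathbf r''$ be the restriction of $\mathbf r$ to the coordinates $i\ge|I_b|$ of the blocks outside this set, and put $\mathbf r'=\mathbf r-\mathbf r''$. Lemma 1(i) gives $\|\mathbf r''\|\le c\tau\|\mathbf r\|$. The vector $\mathbf r'$ is supported on the edges at $\mathcal E$ and on at most $2gt\le\gamma n/2$ others.

Proposition 1 therefore applies to $\mathbf r'$, with noise $\boldsymbol\xi+\mathbf{Tr}''$. It yields $\|\tilde{\mathbf r}-\mathbf r\|\le c(\tau\|\mathbf r\|+\|\boldsymbol\xi\|)$. Together with (10),

$$\|\mathbf z^{(j+1)}-\mathbf z\|\le c\tau\|\mathbf z^{(j)}-\mathbf z\|+c\|\boldsymbol\xi\|.$$

We require $\tau$ to be so small that the first coefficient is at most $1/2$. Then $\hat{\mathbf z}=\mathbf z^{(J)}$ satisfies (6). ∎

## APPENDIX IV

### PROOF OF PROPOSITION 3

Let $S_b\subseteq\{1,\dots,t\}$ be the set of continuous positions in block $b$, and put $k_b=|S_b|$. A pattern $(I,\mathbf a')$ *fits* block $b$ if $S_b\subseteq I$ and $\mathbf e_b$ agrees with $\mathbf a'$ outside $I$. In that case $\psi_I(\mathbf e_b-\mathbf a')=0$. If $k_b<t$, exactly one pattern with $|I|=k_b$ fits, and we call it the *true pattern*. No pattern with $|I|<k_b$ fits.

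Call block $b$ *regular* if $\|\mathbf e_b\|\le1/\theta$ and

$$|\psi_I(\mathbf e_b-\mathbf a')|>2\theta\quad\text{for every pattern that does not fit.}$$

*Lemma 2*. For small enough $\theta$ and all large $M$, at most $g/2$ blocks are irregular, with probability at least $1-2^{-M/\varepsilon-1}$.

Proof. By Markov's inequality, $\Pr\{\|\mathbf e_b\|>1/\theta\}\le c\theta$. A pattern can fail to fit in two ways.

Case 1: Some $x\in S_b$ lies outside $I$. The coefficient $L^x\phi_I(x)$ of this entry in (7) is a nonzero integer. Conditioning on the other entries gives

$$\Pr\{|\psi_I(\mathbf e_b-\mathbf a')|\le2\theta\}\le4\kappa\theta.$$

Case 2: $S_b\subseteq I$, but $\mathbf e_b$ and $\mathbf a'$ differ outside $I$. This cannot occur when $\mathcal A=\{0\}$. Let $x$ be the largest position outside $I$ at which they differ. Outside $I$ we have $1\le|\phi_I|\le t^t$, so

$$|\psi_I(\mathbf e_b-\mathbf a')|\ge L^x\Big(\Delta-\frac{t^t\operatorname{diam}(\mathcal A)}{L-1}\Big)\ge\frac\Delta2 .$$

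This exceeds $2\theta$ once $\theta<\Delta/4$.

There are at most $c$ patterns, so each block is irregular with probability at most $c\theta$. The blocks are independent. Hence more than $g/2$ of them are irregular with probability at most $2^m(c\theta)^{g/2}$, provided $c\theta\le1$. Since $m\le M$ and $g\ge M/c$, a small enough constant $\theta$ gives the stated bound. ∎

Fix this $\theta$, and assume the event of Lemma 2. We will choose $\tau$ below, and then take $C_1$ so large that $\delta\le M/C_1$ implies $\delta\le m\tau^t$. This is possible because $m\ge M/t$.

We prove the following statement by induction on $k=1,\dots,t+1$, where $k=t+1$ refers to the final run of step 2.

> Before stage $k$, there is a set $\mathcal B$ of at most $g/2+(k-1)g/(2t)$ blocks that contains all irregular blocks. Every block $b\notin\mathcal B$ is closed with its true pattern if $k_b\le k-2$, and is open otherwise.

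For $k=1$, let $\mathcal B$ be the set of irregular blocks.

Assume the statement for some $k$. When step 2 is reached, every $b\notin\mathcal B$ has $|I_b|\le k_b+1$, and so $\lceil|I_b|/u\rceil\le k_b/u+1$. Each block in $\mathcal B$ has $\lceil|I_b|/u\rceil\le s$. Therefore

$$\sum_b\lceil|I_b|/u\rceil\le K/u+m+sg\le K/u+2m,$$

and the sets are feasible. Put $\mathbf z^*=\bar{\mathbf U}(\mathbf e-\mathbf a)$. The input to step 2 is $\mathbf{Tz}^*+\boldsymbol\xi$, and $\|\mathbf z^*\|\le c(M+\|\mathbf e\|)$.

Suppose first that $k\le t$. A closed block outside $\mathcal B$ has $\mathbf z^*_b\in\mathbf U\mathbb R^{I_b}$. An open block outside $\mathcal B$ has $\mathbf a_b=\mathbf 0$, $|I_b|=k$ and $\|\mathbf e_b\|\le1/\theta$. By Lemma 1(ii), its image $\mathbf z^*_b$ lies within $c\tau^k/\theta$ of $\mathbf U\mathbb R^{I_b}$. As $|\mathcal B|\le g$, there is $\mathbf z\in\mathcal M$ with $\|\mathbf z-\mathbf z^*\|\le cm\tau^k/\theta$. Apply Proposition 2 to $\mathbf z$, with noise $\boldsymbol\xi+\mathbf T(\mathbf z^*-\mathbf z)$. We obtain

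$$\|\hat{\mathbf z}-\mathbf z^*\|\le c\,(\delta+m\tau^k/\theta)\le cm\tau^k/\theta. \tag{11}$$

For an open block, $(\mathbf{Ve}_b)_i=\tau^{-i}z^*_{b,i}$. By (7), each number in (8) differs from $\psi_I(\mathbf e_b-\mathbf a')$ by at most

$$c\tau^{1-k}\|\hat{\mathbf z}_b-\mathbf z^*_b\|.$$

By (11), these bounds sum over all blocks to at most $cm\tau/\theta$. So the bound exceeds $\theta$ in at most $cm\tau/\theta^2$ blocks. We require $\tau$ to be so small that this number is at most $g/(2t)$, which is possible because $g\ge\gamma m/(8u)$. Add these blocks to $\mathcal B$.

Every remaining open block is regular, and its numbers (8) are accurate to within $\theta$. The test in step 3 therefore accepts exactly the patterns that fit. Such a block has $k_b\ge k-1$. It is closed with its true pattern if $k_b=k-1$, and it stays open otherwise. This completes the induction.

In the final run, each block outside $\mathcal B$ either has its true pattern or is open with $I_b=\{1,\dots,t\}$. Thus $\mathbf z^*\in\mathcal M$, and Proposition 2 gives $\|\hat{\mathbf z}-\mathbf z^*\|\le c\delta$. Since $\bar{\mathbf U}^{-1}$ has norm at most $c\tau^{1-t}$, we have $\|\hat{\mathbf e}-\mathbf e\|\le C_1\delta$ for large enough $C_1$. ∎

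## APPENDIX V

### PROOF OF PROPOSITION 4

Say that two columns of $\mathbf W$ *conflict* if some row is nonzero in both. Each column conflicts with fewer than $w^2$ others, so the columns can be colored greedily with $w^2$ colors, with conflicting columns colored differently. Cut each color class into groups of size $\ell^2$, with at most one smaller group per class. There are at most $M/\ell^2+w^2$ groups, and every row of $\mathbf W$ has at most one nonzero entry in each group.

Identify each group with a subset of the plane $\mathbb F_\ell^2$. For each group, and each line whose slope lies in $\{0,\dots,h-1\}$, let $\mathbf R$ have a row that indicates the members of the group on that line. This gives at most $h\ell(M/\ell^2+w^2)$ rows.

Let $\mathbf r_{j,\sigma}$ be the row for the line of slope $\sigma$ through column $j$, and let $\mathbf 1_j$ be the $j$-th unit row vector. Define the $i$-th row of $\mathbf B$ as

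$$\mathbf B_i=\sum_{j=1}^M\ \sum_{0\le\sigma<W_{ij}}(\mathbf r_{j,\sigma}-\mathbf 1_j). \tag{12}$$

Each term in parentheses is a zero–one vector supported in the group of $j$. For fixed $j$, these terms have disjoint supports, because lines of different slopes through $j$ meet only in $j$. Different $j$ with $W_{ij}\ne0$ lie in different groups. Hence $\mathbf B_i$ is a zero–one vector.

The rows $\mathbf r_{j,\sigma}$ appearing in (12) are distinct rows of $\mathbf R$, and we let the $i$-th row of $\mathbf E$ indicate them. The unit vectors in (12) sum to the $i$-th row of $\mathbf W$. This proves (9).

It remains to count ones. A row of $\mathbf R$ has at most $\ell$ ones, and a row of $\mathbf B$ has at most $hw(\ell-1)$. A column $j'$ has $h$ ones in $\mathbf R$. It has $B_{ij'}=1$ only if $W_{ij}\ne0$ for one of the at most $h(\ell-1)$ other columns $j$ on the $h$ lines through $j'$. So it has at most $h+hw(\ell-1)\le hw\ell$ ones in total. Finally, a line contains at most $\ell$ columns, and each of them is nonzero in at most $w$ rows of $\mathbf W$. Each column of $\mathbf E$ therefore has at most $w\ell$ ones. ∎

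## APPENDIX VI

### PROOF OF THEOREM 2

All parameters other than $M$ and $K$ are now fixed, and implied constants may depend on them. Facts 1 and 2 and Proposition 4 give the construction time.

(a) Since $\ell\ge sh$, the matrix $\mathbf R$ has at most $M/s+hw^2\ell\le2M/s$ rows for large $M$. With (4), this gives $P\le K+22M/s\le K+\varepsilon M$. Proposition 4 bounds the number of ones.

For the remaining parts, note that (9) gives, for $\mathbf x\in\mathbb R^M$ padded with zeros,

$$\mathbf T\bar{\mathbf U}\mathbf x=\tau^t(\mathbf E\,\mathbf{Rx}-\mathbf{Bx}). \tag{13}$$

Thus a linear map of bounded norm, computable in $O(M)$ operations, sends $\mathbf{Fx}$ to $\mathbf T\bar{\mathbf U}\mathbf x$.

(b) Let $I_b$ be the support of $\mathbf x$ in block $b$. These sets are feasible, and $\mathbf z=\bar{\mathbf U}\mathbf x$ belongs to $\mathcal M$. By (6) with zero signal and zero noise, the algorithm of Proposition 2 maps the input $\mathbf 0$ to $\mathbf 0$. The same input arises from $\mathbf z$ with $\boldsymbol\xi=-\mathbf{Tz}$. Hence $\|\mathbf z\|\le2^{-J}\|\mathbf z\|+c\|\mathbf{Tz}\|$ for every $J$, and so $\|\mathbf z\|\le c\|\mathbf{Tz}\|$. The claim follows from (13) and the bound on the norm of $\bar{\mathbf U}^{-1}$.

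(c) Apply the map (13) to $\mathbf{Fe}+\boldsymbol\xi$. This multiplies the norm of the noise by at most a constant. Run the successive decoder and keep the first $M$ coordinates of its output. Proposition 3 gives the claim, with failure probability at most $2^{-M/\varepsilon-1}$.

(d) Put $\omega=2^{-\lceil2M/\varepsilon\rceil}$. By Markov's inequality, $\|\mathbf e\|>1/\omega$ has probability $O(M\omega)$. By the density bound, the probability that some $e_j$ with $j\in S$ lies within $2\omega$ of $\mathcal A$ is at most $4\kappa|\mathcal A|M\omega$. For large $M$, these two probabilities sum to at most $2^{-M/\varepsilon-1}$. Exclude both events, as well as the failure event in (c).

With $\boldsymbol\xi=\mathbf 0$ and a suitable $J=O(M)$, part (c) gives $\|\hat{\mathbf e}-\mathbf e\|<\omega$ in $O(M^2)$ operations. Then $j\notin S$ holds exactly when $\hat e_j$ is within $\omega$ of $\mathcal A$. In that case, for large $M$, the entry $e_j$ is the point of $\mathcal A$ nearest to $\hat e_j$. We thus know $S$ and all entries outside $S$, and hence we know $\mathbf F_S\mathbf e_S$.

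By (b), the matrix $\mathbf F_S^{\mathsf T}\mathbf F_S$ is positive definite. The conjugate gradient method solves the normal equations exactly in at most $|S|$ steps [24], and by (a) each step costs $O(M)$ operations. This recovers $\mathbf e$. On the excluded events, the decoder is stopped after $CM^2$ operations. ∎
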